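# Braess Traps in Coupled Power and Transportation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When electric vehicles pay locational marginal prices, expanding a power line can raise generation cost, even though enough expansion always brings that cost to its minimum. We ask whether a planner can avoid this paradox by ordering and bundling gradual road and line expansions. We use the model of Mou and Qin, with DC power flow, affine travel costs, and a quadratic-cost generator without output limits at every bus. A system with two routes and three buses can already be *trapped*: every gradual way of removing grid congestion first multiplies generation cost by an arbitrarily large factor. In general, traps are governed by a grid angle $\vartheta$, computed from shift factors and generation costs, and a traffic angle $\psi$, which measures the price response of charging load. On a given grid, all systems with traffic angle at most $\psi<\pi/2$ can be decongested without ever raising generation cost if and only if $\psi\le\vartheta$. The worst-case unavoidable growth factor of congestion cost is exactly $1/\sin^2\vartheta$ on a given grid, and exactly $1/\cos^2\psi$ over all grids. For radial grids with $n$ buses and equal quadratic cost coefficients, the smallest grid angle is $\pi/n$. A single rule that expands only lines meets all of these guarantees.

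## I. Introduction

Electrified transportation needs larger grids and better roads, and neither can be built at once. Upgrades enter service over many years, so the states that a system passes through matter along with its final state.

In each of these states, electric vehicle (EV) drivers respond to locational marginal prices (LMPs), and their charging loads move those prices. Mou and Qin [1] showed that this feedback creates new forms of Braess' paradox (BP). In their type P-P paradox, raising a line rating increases generation cost, which is impossible when loads are fixed.

Such a result says that *some* expansion is harmful. A planner might respond by building something else first, or by pairing the harmful project with another. This seems promising, because generation cost is smallest when all ratings are large. We therefore ask: *Can grid congestion always be removed without raising generation cost along the way? If not, how much worse must the system get before it gets better?*

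### A. Contributions and Paper Organization

We let the planner expand all roads and lines continuously, in any order and combination. We call a system *trapped* if generation cost must rise by a fixed positive amount under every such schedule. All results assume DC power flow with fixed susceptances and an unconstrained quadratic-cost generator at every bus.

*1) Occurrence.* Systems with two routes and three buses have arbitrarily deep traps, for generation cost and also for travel cost (Propositions 1 and 2). The sum of the two costs need never rise if roads can be widened without limit (Proposition 3).

*2) Characterization.* For every grid, radial or meshed, we find the exact level of load flexibility at which traps become possible (Theorem 1). We determine the worst-case depth of a trap for a given grid (Theorem 2) and for a given flexibility (Theorem 3). Theorem 4 relates these quantities to grid topology.

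*3) Mitigation.* We give one line-expansion rule that attains all of these guarantees (Theorem 5). Our lower bounds allow road expansions too, so coordination with the road authority does not improve the worst case.

Section II gives the model. Sections III–V treat occurrence, conditions, and mitigation. Section VI evaluates the formulas, and Section VII concludes. Longer proofs are in the appendices.

### B. Related Literature

*1) Classical Braess' paradox.* Work following [2] identifies the structures in which no improvement is harmful [3]–[5] and bounds the harm that an improvement can cause [6]. These results compare an initial state with a badly chosen later state. We instead optimize over entire expansion paths. Counterintuitive effects of transmission investment appear in [7].

*2) Coupled systems and flexible load.* Equilibrium models with LMP-based charging were developed in [8], [9]. The closest work is [1], whose model we use and whose three-bus example we adapt. It gives conditions under which an individual infinitesimal expansion is harmful on uncongested or radial grids, and proposes numerical screening for meshed grids. Brenner, Roald, and Amin [10] show that a price-making load can reduce the marginal value of a line to zero; our drivers are price takers. Degleris, El Gamal, and Rajagopal [11] solve bilevel expansion problems by gradient descent. Our traps are local minima of a problem of that kind. To our knowledge, neither their existence in the coupled model nor their depth has been studied.

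*3) Mathematical tools.* The traffic angle is the turning angle associated with the Kantorovich inequality [12]. The number $1/\sin\vartheta$ is a suppression-unconditional constant in the sense of basis theory [13]. The matrix norm used for radial grids goes back to Pick [14]. Our road construction ties links together through a second layer of flow, in the spirit of Itai's two-commodity reductions [15].

## II. Model

**Notation:** Inequalities, absolute values, and maxima of vectors are taken entrywise.

### A. Coupled System Model

The power network is a connected simple graph with $n\ge2$ buses, positive susceptances, and shift factor matrix $\mathbf H$. Injections satisfy $\mathbf 1^\top\mathbf p=0$ and $|\mathbf{Hp}|\le\bar{\mathbf f}$, where $\bar{\mathbf f}>\mathbf 0$ are the line ratings. Generation $\mathbf g\in\mathbb R^n$ costs
$$\Phi_{\rm P}=\tfrac12\mathbf g^\top\mathbf Q\mathbf g+\boldsymbol\mu^\top\mathbf g,$$
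where $\mathbf Q=\operatorname{diag}(Q_i)$ is nonnegative and at most one $Q_i$ is zero. We call $(\mathbf H,\mathbf Q)$ the *grid*.

A unit mass of EVs travels between one origin and one destination in a directed road network. A *route* is any simple origin–destination path together with a charger on it. A distribution $\mathbf x$ over routes induces link flows $\mathbf y$. Link $j$ has travel cost $\alpha_jy_j+\beta_j$, with $\alpha_j,\beta_j\ge0$, and expanding it means lowering its slope $\alpha_j$.

Each EV buys $\rho$ units of energy at the LMP of its charger's bus. The load $\mathbf d(\mathbf x)\ge\mathbf 0$, which may include fixed loads, has a constant total, and $\mathbf p=\mathbf g-\mathbf d(\mathbf x)$. Total travel cost is $\Phi_{\rm T}$, and $\Phi_{\rm C}=\Phi_{\rm T}+\Phi_{\rm P}$.

A *system on a grid* specifies all data other than $(\mathbf H,\mathbf Q)$, including the initial capacities $(\boldsymbol\alpha^0,\bar{\mathbf f}^0)$.

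### B. Generalized User Equilibrium

At a generalized user equilibrium (GUE), drivers use only routes of least travel-plus-charging cost, and the LMPs $\boldsymbol\lambda$ come from economic dispatch. Let $\mathcal X$ be the set of pairs $(\mathbf x,\mathbf g)$ with $\mathbf 1^\top\mathbf p=0$. By [1, Lemma 2], GUEs correspond to the minimizers of
$$\Psi=\Phi_{\rm P}+\sum_j\big(\tfrac12\alpha_jy_j^2+\beta_jy_j\big)$$
over $\mathcal X$ subject to $|\mathbf{Hp}|\le\bar{\mathbf f}$. Denote the minimum by $J$.

Equivalently, a feasible pair is a GUE when $\mathbf x$ is a user equilibrium (UE) for $\boldsymbol\lambda$ and there are a scalar $\gamma$ and signed *congestion prices* $\boldsymbol\eta$ with
$$\boldsymbol\lambda=\mathbf{Qg}+\boldsymbol\mu=\gamma\mathbf 1-\mathbf H^\top\boldsymbol\eta,\qquad \eta_\ell(\mathbf{Hp})_\ell=|\eta_\ell|\bar f_\ell\ \text{ for all }\ell. \tag{1}$$

Give $V=\{\mathbf v:\mathbf 1^\top\mathbf v=0\}$ the inner product $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf Q\mathbf v$. Norms, angles, and adjoints on $V$ refer to this inner product. Define $\mathbf h_\ell\in V$ by $\langle\mathbf h_\ell,\mathbf p\rangle=(\mathbf{Hp})_\ell$ for all $\mathbf p\in V$, and put $\mathbf h(\boldsymbol\eta)=\sum_\ell\eta_\ell\mathbf h_\ell$. Line flows are scaled voltage-angle differences. Hence the vectors $\mathbf h_\ell$ on a spanning tree form a basis of $V$, and those on a cycle are dependent.

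Let $\mathbf g^\infty$ be the cheapest dispatch without line limits. The *congestion cost* is $W=\Phi_{\rm P}(\mathbf g)-\Phi_{\rm P}(\mathbf g^\infty)$. Its second term does not depend on capacities.

**Lemma 1 (Congestion Cost).** *The GUE dispatch $\mathbf g$ is unique and continuous in $(\boldsymbol\alpha,\bar{\mathbf f})$, and*
$$\mathbf g=\mathbf g^\infty-\mathbf h(\boldsymbol\eta),\qquad W=\tfrac12\|\mathbf h(\boldsymbol\eta)\|^2. \tag{2}$$
*The vector $\boldsymbol\eta$ can be chosen with support in a spanning tree. For fixed $\boldsymbol\alpha$ and $\bar{\mathbf f}\le\bar{\mathbf f}'$, we have $\frac12\|\mathbf g-\mathbf g'\|^2\le J(\bar{\mathbf f})-J(\bar{\mathbf f}')$.*

*Proof.* Strong convexity of $\Psi$ in $\mathbf g$ on $\mathcal X$ gives uniqueness and the last inequality. Berge's maximum theorem gives continuity. Equation (2) follows from (1) and $\mathbf{Qg}^\infty+\boldsymbol\mu\in\mathbb R\mathbf 1$. By Carathéodory's theorem, $\mathbf h(\boldsymbol\eta)$ is a nonnegative combination of an independent subfamily of the vectors $\operatorname{sgn}(\eta_\ell)\mathbf h_\ell$. The resulting prices still satisfy (1). ∎

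The products $\alpha_jy_j^2$ are also unique, so $\Phi_{\rm C}=J+\frac12\sum_j\alpha_jy_j^2$ and $\Phi_{\rm T}$ are well defined.

### C. Braess Traps

**Definition 1 (Schedule and Trap).** A *schedule* is a continuous path $(\boldsymbol\alpha(t),\bar{\mathbf f}(t))$, $t\in[0,1]$, that starts at the initial capacities, never raises a slope or lowers a rating, and ends with $W(1)=0$. It is *line-only* if $\boldsymbol\alpha$ is constant. When $W(0)>0$, the *depth* of the system is
$$D=\inf_{\text{schedules}}\ \max_t\ \frac{W(t)}{W(0)}.$$
The system is *trapped* if $D>1$.

**Definition 2 (Grid Angle).** Split a spanning tree into two nonempty sets of lines, and take the smallest angle between the subspaces spanned by their vectors $\mathbf h_\ell$. The *grid angle* $\vartheta\in(0,\pi/2]$ is the minimum over all spanning trees and splits. For $n=2$, set $\vartheta=\pi/2$.

A small grid angle means that two groups of congested lines can have nearly cancelling effects on the LMPs.

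**Definition 3 (Flexibility and Traffic Angle).** A system has *flexibility at most* $\phi\in[0,\infty)$ if
$$\|\mathbf d'-\mathbf d\|^2\le\phi\,(\boldsymbol\lambda-\boldsymbol\lambda')^\top(\mathbf d'-\mathbf d) \tag{3}$$
whenever $\mathbf d,\mathbf d'$ are UE loads for prices $\boldsymbol\lambda,\boldsymbol\lambda'$ at slopes $\boldsymbol\alpha^0$. We then also say that its *traffic angle* is at most
$$\psi=\arcsin\frac{\phi}{2+\phi}.$$

Adding the variational inequalities of the two UEs gives
$$(\boldsymbol\lambda-\boldsymbol\lambda')^\top(\mathbf d'-\mathbf d)\ge\sum_j\alpha_j^0(y_j'-y_j)^2. \tag{4}$$
For two parallel roads that charge at buses 1 and 2, one may therefore take $\phi=\rho^2(Q_1+Q_2)/(\alpha_1^0+\alpha_2^0)$.

**Lemma 2 (Grid Geometry).** *Orient the lines arbitrarily, and let $\boldsymbol\eta',\boldsymbol\eta''\ge\mathbf 0$ be supported on a common spanning tree. Then*
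$$\|\mathbf h(\boldsymbol\eta')\|\sin\vartheta\le\|\mathbf h(\boldsymbol\eta'+\boldsymbol\eta'')\|.$$
*If both are nonzero, then $\angle(\mathbf h(\boldsymbol\eta'),\mathbf h(\boldsymbol\eta''))\le\pi-\vartheta$.*

*Proof.* For disjoint supports, the inequality follows from Definition 2. In general, $\boldsymbol\eta'$ is a convex combination of restrictions of $\boldsymbol\eta'+\boldsymbol\eta''$ to subsets of lines, so convexity of the norm applies. If the angle is obtuse, replace $\boldsymbol\eta''$ by $t\boldsymbol\eta''$ and minimize over $t\ge0$. This shows that the sine of the angle is at least $\sin\vartheta$. ∎

**Lemma 3 (Traffic Geometry).** *Suppose that flexibility is at most $\phi$. Consider two GUEs at slopes $\boldsymbol\alpha^0$ and arbitrary ratings, with $\mathbf s=\mathbf g'-\mathbf g\ne\mathbf 0$. Then $\Delta\mathbf p=\mathbf p'-\mathbf p$ is nonzero and $\angle(\mathbf s,\Delta\mathbf p)\le\psi$.*

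*Proof.* We have $\boldsymbol\lambda'-\boldsymbol\lambda=\mathbf{Qs}$ and $\mathbf d'-\mathbf d=\mathbf s-\Delta\mathbf p$. Completing the square in (3) gives
$$\big\|\Delta\mathbf p-(1+\tfrac\phi2)\mathbf s\big\|\le\tfrac\phi2\|\mathbf s\|.$$
This ball excludes the origin and lies in the cone of half-angle $\psi$ about $\mathbf s$. ∎

## III. Occurrence of Braess Traps

Our examples have two parallel routes and a triangular grid. Lines $1\to2$ and $3\to1$ have susceptance 1, and line $3\to2$ has susceptance $\sigma$. We rate the third line so highly that it never binds. This is possible because $J$ never increases under expansion, which keeps injections bounded.

Take $\boldsymbol\mu=\mathbf 0$, $Q_1=0$, and $Q_3=1$. Then $\lambda_1=0$ and $W=\Phi_{\rm P}$. Kirchhoff's laws and (1) give
$$\begin{aligned}-p_2&=(1+\sigma)f_{12}+\sigma f_{31}, & \eta_{12}&=(1+\sigma)\lambda_2-\sigma\lambda_3,\\ p_3&=\sigma f_{12}+(1+\sigma)f_{31}, & \eta_{31}&=\sigma\lambda_2-(1+\sigma)\lambda_3,\end{aligned} \tag{5}$$
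where $f_{12}$ and $f_{31}$ are the line flows.

### A. Traps for Generation Cost

**Proposition 1 (A Deep and Wide Trap).** *Let $0<\epsilon<1/3$, $\sigma=1$, $Q_2=\epsilon^{-2}$, $\rho=3$, and $\bar f_{12}^0=\bar f_{31}^0=\epsilon$. Let the routes charge at buses 1 and 2 and have constant travel costs 6 and 0. Whenever $\bar f_{12}\le1$,*
$$\Phi_{\rm P}=2\epsilon^2+\tfrac12\min\{\bar f_{12}+2\bar f_{31},\,1\}^2.$$
*Hence $D>1/(13\epsilon^2)$. Moreover, no expansion lowers $\Phi_{\rm P}$ unless it multiplies $\bar f_{12}$ by more than $1/\epsilon$.*

*Proof.* Set $f_{12}=\bar f_{12}$ and $f_{31}=\min\{\bar f_{31},(1-\bar f_{12})/2\}$. Set $g_2=2\epsilon^2$ and $g_3=f_{12}+2f_{31}\le1$. Then $\lambda_2=2$, so drivers are indifferent, and the required load $d_2=g_2+2f_{12}+f_{31}$ lies in $(0,3)$.

By (5), $\eta_{12}=4-g_3>0$ and $\eta_{31}=2-2g_3\ge0$. The latter vanishes if its line is slack, so this is a GUE. Generation cost starts at $13\epsilon^2/2$. Every schedule must pass through $\bar f_{12}=1$, where the cost exceeds $1/2$. ∎

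Relieving either congested line lets more drivers charge at the convenient bus 2. They stop buying free power at bus 1, and Kirchhoff's voltage law forces part of the replacement power to come from bus 3.

### B. Travel Cost and Total Cost

**Lemma 4 (An Unavoidable State).** *In the triangle, suppose that $\eta_{12},\eta_{31}>0$ initially, and let $r=1+1/\sigma$. Every schedule passes through a GUE with $\lambda_2=r\lambda_3>0$ and $-p_2\le\lambda_2$.*

*Proof.* By (5), both congestion prices are continuous along the schedule, and they vanish at its end. Take the first time at which one vanishes, and a GUE there that is a limit of earlier GUEs. Both flows equal their ratings, so $0<-p_2\le rp_3$ and $\lambda_3=g_3\ge p_3>0$. Now $\eta_{31}\ge0$ says $\lambda_2\ge r\lambda_3$, which forces $\eta_{12}>0$. Thus $\eta_{31}=0$, and the claims follow. ∎

**Proposition 2 (An Unavoidable Rise in Travel Cost).** *Let $\sigma=Q_2=\rho=1$ and $\bar f_{12}^0=\bar f_{31}^0=1/6$, with a fixed load of 9 at bus 2. Let the routes charge at buses 3 and 1 and have constant travel costs $\epsilon>0$ and $2+\epsilon$. Every schedule starts and ends with $\Phi_{\rm T}=\epsilon$, and passes through $\Phi_{\rm T}=2+\epsilon$.*

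*Proof.* Initially all drivers use bus 3, with $p_3=-p_2=1/2$ and $\boldsymbol\lambda=(0,17/2,3/2)$, so both congestion prices are positive. At the end, prices are equal and all drivers again use bus 3. At the GUE of Lemma 4, $9-\lambda_2=-p_2\le\lambda_2$. Hence $\lambda_3\ge9/4>2$, and all drivers take the long route. ∎

**Proposition 3 (Total Cost Need Never Rise).** *In any system, scale all slopes down to zero by a common factor, and then expand the lines. Along this schedule, $\Phi_{\rm C}$ is nonincreasing.*

*Proof.* Write $R=\Phi_{\rm P}+\boldsymbol\beta^\top\mathbf y$ and $Y=(\sum_j\alpha_j^0y_j^2)^{1/2}$. At slopes $a\boldsymbol\alpha^0$, we have $\Phi_{\rm C}=R+aY^2$. For GUEs at factors $a'<a$, optimality and the Cauchy–Schwarz inequality give
$$R+aY^2\le R'+aYY',\qquad R'+a'Y'^2\le R+a'YY'.$$
Their sum is $(Y'-Y)(a'Y'-aY)\le0$, which forces $a'Y'\le aY$. The second inequality then gives $\Phi_{\rm C}'\le\Phi_{\rm C}$. Once all slopes are zero, $\Phi_{\rm C}=J$, which is nonincreasing in the ratings. ∎

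## IV. Necessary and Sufficient Conditions

We return to generation cost and consider general networks.

### A. When Traps Are Possible

**Theorem 1 (Exact Threshold).** *Fix a grid with angle $\vartheta$ and a flexibility bound $\phi\in[0,\infty)$ with angle $\psi$.*

*(a) If $\psi\le\vartheta$, every system on the grid with flexibility at most $\phi$ has a line-only schedule along which $\Phi_{\rm P}$ is nonincreasing.*

*(b) If $\psi>\vartheta$, some system on the grid with flexibility at most $\phi$ is trapped.*

Part (a) follows from Theorem 5, and part (b) is proved in Appendix B. In the system constructed there, every sufficiently small expansion of any combination of congested lines and positive-slope roads strictly raises generation cost. For $\vartheta<\pi/2$, the critical flexibility is
$$\phi^\star=\frac{2\sin\vartheta}{1-\sin\vartheta}. \tag{6}$$

The geometric reason is as follows. Line expansions can always push injections in a direction within $\pi/2-\vartheta$ of the direction toward the cheapest dispatch. The drivers' response turns the resulting change in generation by at most $\psi$. The planner can thus be forced away from the cheapest dispatch only if $\psi>\vartheta$.

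### B. How Deep Traps Can Be

**Theorem 2 (Depth on a Given Grid).** *On every grid, the supremum of $D$ over all systems is $1/\sin^2\vartheta$.*

The upper bound follows from Theorem 5, and the lower bound is proved in Appendix B. Thus a quantity computed from grid data alone bounds the unavoidable damage, whatever the road network.

**Theorem 3 (Depth for a Given Flexibility).** *If flexibility is at most $\phi\in(0,\infty)$, then any expansion of lines alone multiplies $W$ by at most*
$$\frac1{\cos^2\psi}=1+\frac{\phi^2}{4(1+\phi)}.$$
*This number is the supremum of $D$ over all grids and all systems with flexibility at most $\phi$. Systems with two routes and three buses already approach it.*

The proof is in Appendix C. The theorem shows that the type P-P paradox is a second-order effect when flexibility is small. It also shows that the largest harm a poorly chosen line expansion can cause may be essentially unavoidable.

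### C. Radial and Meshed Power Networks

**Theorem 4 (Topology and Grid Angle).** *Suppose that all $Q_i$ are positive.*

*(a) We have $\vartheta<\pi/2$ if and only if $n\ge3$.*

*(b) If the grid is radial and all $Q_i$ are equal, then $\vartheta\ge\pi/n$, with equality for a path.*

*(c) If the power network contains a cycle, suitable susceptances make $\vartheta$ arbitrarily small.*

The proof is in Appendix D. Together with Theorem 2, part (a) shows that every such grid with at least three buses admits a trap. With equal $Q_i$, the worst depth over radial grids is $1/\sin^2(\pi/n)\sim n^2/\pi^2$. One cycle removes any bound in terms of $n$.

## V. Mitigation

We now construct the schedule behind the positive results. Choose initial congestion prices $\boldsymbol\eta^0$ supported on a spanning tree, and orient the lines so that $\boldsymbol\eta^0\ge\mathbf 0$. Fix $\epsilon>0$. While $\boldsymbol\eta^k\ne\mathbf 0$, solve the convex quadratic program
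$$\begin{aligned}\min_{(\mathbf x,\mathbf g)\in\mathcal X,\ \boldsymbol\delta\ge\mathbf 0}\quad&\Psi\\ \text{s.t.}\quad&\boldsymbol\eta^{k+1}:\ \mathbf{Hp}\le\bar{\mathbf f}^k+\boldsymbol\delta,\\ &\theta_k:\ (\boldsymbol\eta^k)^\top\boldsymbol\delta\le\epsilon,\end{aligned} \tag{7}$$
where $\boldsymbol\eta^{k+1}$ and $\theta_k$ denote the multipliers. Then set $\bar{\mathbf f}^{k+1}=\max\{\bar{\mathbf f}^k,|\mathbf{Hp}^{k+1}|\}$.

Each step buys a small bundle of capacity, valued at the *current congestion prices*. Lines with zero price are expanded as needed, so they never acquire a price.

**Theorem 5 (Price-Monotone Expansion).** *The rule stops after finitely many steps with $W=0$. Each iterate is a GUE with congestion prices $\boldsymbol\eta^k$, and $\mathbf 0\le\boldsymbol\eta^{k+1}\le\boldsymbol\eta^k$. As $\epsilon\to0$, a subsequence of the interpolated rating paths converges to a line-only schedule along which:*

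*(a) $W(t)\le W(0)/\sin^2\vartheta$;*

*(b) $W$ is nonincreasing, if flexibility is at most some finite $\phi$ with $\psi\le\vartheta$.*

The proof is in Appendix A. Since this schedule is line-only, it also obeys the bound of Theorem 3.

**Remark 1 (Scope).** Schedules are continuous and have no investment budget. A single large project can jump over a barrier, although Proposition 1 shows that the required jump can be arbitrarily large. Traps also depend on passing LMPs through to drivers: under static charging prices, line expansions are harmless [1, Corollary 2]. Our results describe what construction alone can achieve when the tariff is given.

## VI. Numerical Illustration

In Proposition 1 with $\epsilon=0.1$, generation cost starts at $0.065$ and must reach $0.52$ before it can fall below its starting value. The following table evaluates (6) and Theorem 2 for a path with equal $Q_i$.

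| Buses $n$ | 3 | 4 | 6 | 10 | 30 |
|---|---|---|---|---|---|
| Critical flexibility $\phi^\star$ | 12.93 | 4.83 | 2 | 0.89 | 0.23 |
| Worst depth, flexibility unrestricted | 1.33 | 2 | 4 | 10.47 | 91.5 |

Longer paths can be trapped by less flexible traffic, and more deeply. These are worst cases over road networks and the remaining system data. They do not estimate how often traps arise in practice.

## VII. Conclusion

Braess' paradoxes in coupled systems cannot always be avoided by sequencing or bundling expansions. In the quadratic DC model, a comparison of two angles decides whether traps are possible, and each angle separately gives an exact worst-case depth. When both angles are prescribed and $\psi>\vartheta$, we have shown that the worst depth exceeds 1 and is at most $\min\{1/\sin^2\vartheta,\,1/\cos^2\psi\}$. Its exact value remains open, as do the effects of generator limits and of expansions that change susceptances.

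## References

[1] M. Mou and J. Qin, "Braess' paradoxes in coupled power and transportation systems," arXiv:2512.12197, 2025.

[2] D. Braess, A. Nagurney, and T. Wakolbinger, "On a paradox of traffic planning," *Transp. Sci.*, vol. 39, 2005.

[3] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, vol. 57, 2006.

[4] S. Fujishige, M. X. Goemans, T. Harks, B. Peis, and R. Zenklusen, "Matroids are immune to Braess' paradox," *Math. Oper. Res.*, vol. 42, 2017.

[5] X. Chen, C. Wang, and D. Yu, "A combinatorial characterization of immunity to the strong Braess paradox," arXiv:2611.20640, 2026.

[6] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *J. Comput. Syst. Sci.*, vol. 72, 2006.

[7] F. Wu, P. Varaiya, P. Spiller, and S. Oren, "Folk theorems on transmission access: Proofs and counterexamples," *J. Regul. Econ.*, vol. 10, 1996.

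[8] F. He, Y. Yin, and J. Zhou, "Integrated pricing of roads and electricity enabled by wireless power transfer," *Transp. Res. C*, vol. 34, 2013.

[9] M. Alizadeh et al., "Optimal pricing to manage electric vehicles in coupled power and transportation networks," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[10] A. Brenner, L. Roald, and S. Amin, "Strategic data center load shifting: Implications for market efficiency and transmission value," arXiv:2510.20805, 2025.

[11] A. Degleris, A. El Gamal, and R. Rajagopal, "Gradient methods for scalable multi-value electricity network expansion planning," arXiv:2404.01255, 2024.

[12] K. Gustafson, "The angle of an operator and positive operator products," *Bull. Amer. Math. Soc.*, vol. 74, 1968.

[13] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*. Springer, 2006.

[14] G. Pick, "Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen," *Z. Angew. Math. Mech.*, vol. 2, 1922.

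[15] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, 1978.

## Appendices

### A. Proof of Theorem 5

*Prices decrease.* Program (7) is feasible and bounded below, so it has a solution and multipliers. Write $\theta=\theta_k$. The KKT conditions say that the new iterate minimizes $\Psi+(\boldsymbol\eta^{k+1})^\top\mathbf{Hp}$ over $\mathcal X$, and that
$$\mathbf 0\le\boldsymbol\eta^{k+1}\le\theta\boldsymbol\eta^k,\qquad(\boldsymbol\eta^{k+1})^\top\boldsymbol\delta=\theta(\boldsymbol\eta^k)^\top\boldsymbol\delta=\theta\epsilon. \tag{8}$$
Where $\eta^{k+1}_\ell>0$, the flow equals $\bar f^k_\ell+\delta_\ell=\bar f_\ell^{k+1}$. The iterate is therefore a GUE for $\bar{\mathbf f}^{k+1}$.

Put $\Delta\mathbf p=\mathbf p^{k+1}-\mathbf p^k$. We have $\mathbf H\Delta\mathbf p\ge\boldsymbol\delta$ on the support of $\boldsymbol\eta^{k+1}$, and $\mathbf H\Delta\mathbf p\le\boldsymbol\delta$ on the support of $\boldsymbol\eta^k$. Since each iterate minimizes its own Lagrangian,
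$$\theta\epsilon\le(\boldsymbol\eta^{k+1})^\top\mathbf H\Delta\mathbf p\le\Psi^k-\Psi^{k+1}\le(\boldsymbol\eta^k)^\top\mathbf H\Delta\mathbf p\le\epsilon. \tag{9}$$
Thus $\theta\le1$ and $\boldsymbol\eta^{k+1}\le\boldsymbol\eta^k$. By Lemma 2 and (2), every iterate satisfies (a).

*Termination.* Suppose that the rule never stops. By (9), $\sum_k\theta_k<\infty$, so $\boldsymbol\eta^{k+1}\le\theta_k\boldsymbol\eta^0\to\mathbf 0$. The iterates lie in the compact set $\{\Psi\le\Psi^0\}\subset\mathcal X$, and any limit point minimizes $\Psi$ over $\mathcal X$.

Let $\mathbf p^*$ be the injection at such a point. For some $k$, that point is feasible in (7) with $\boldsymbol\delta=|\mathbf H(\mathbf p^*-\mathbf p^k)|$. The next iterate then minimizes $\Psi$ over $\mathcal X$, so $\mathbf g^{k+1}=\mathbf g^\infty$. Since $\boldsymbol\eta^{k+1}$ is supported on a tree, (2) gives $\boldsymbol\eta^{k+1}=\mathbf 0$, a contradiction.

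*Cost decreases when $\psi\le\vartheta$.* Define
$$\mathbf v=\mathbf h(\boldsymbol\eta^{k+1}),\qquad\mathbf s=\mathbf g^{k+1}-\mathbf g^k,\qquad\mathbf w=\mathbf h(\theta\boldsymbol\eta^k-\boldsymbol\eta^{k+1}).$$
Then $\mathbf h(\boldsymbol\eta^k)=\mathbf v+\mathbf s$ and $\theta\mathbf s=\mathbf w+(1-\theta)\mathbf v$. By (2), it suffices to show that $\langle\mathbf v,\mathbf s\rangle\ge0$.

Suppose not. Then $\theta>0$, and $\mathbf v,\mathbf s,\mathbf w$ are nonzero. By (8),
$$\langle\mathbf w,\Delta\mathbf p\rangle\le(\theta\boldsymbol\eta^k-\boldsymbol\eta^{k+1})^\top\boldsymbol\delta=0.$$
Lemma 3 therefore gives $\angle(\mathbf s,\mathbf w)\ge\pi/2-\psi$. Lemma 2 gives $\angle(\mathbf v,\mathbf w)\le\pi-\vartheta$. As $\mathbf s$ is a nonnegative combination of $\mathbf v$ and $\mathbf w$,
$$\angle(\mathbf v,\mathbf s)=\angle(\mathbf v,\mathbf w)-\angle(\mathbf s,\mathbf w)\le\pi/2+\psi-\vartheta\le\pi/2,$$
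a contradiction.

*Passage to the limit.* Join consecutive rating vectors by segments. By Lemma 1 and (9), $\|\mathbf g-\mathbf g^k\|\le\sqrt{2\epsilon}$ along segment $k$. The paths are monotone and bounded uniformly in $\epsilon$. Parametrized on $[0,1]$ at constant $\ell_1$-speed, they are uniformly Lipschitz, so a subsequence converges uniformly. By continuity of $\mathbf g$, the limit is a schedule satisfying (a) and (b). ∎

### B. Road Networks That Create Traps

Let $n\ge3$, and fix an oriented spanning tree $F$. Let $\mathcal C$ be the cone generated by $\{\mathbf h_\ell:\ell\in F\}$. Call a price vector *$F$-positive* if it is positive on $F$ and zero elsewhere. The map $\mathbf h$ takes these vectors onto the interior of $\mathcal C$. The *size* of an expansion is its largest change to a slope or to a rating in $F$.

Call $\mathbf a\in V$ *rational* if there are an integer vector $\mathbf N$ and a number $A>0$ such that $\langle\mathbf a,\mathbf v\rangle=\mathbf N^\top\mathbf v/\sqrt A$ on $V$. Rational vectors are dense in $V$. Adding a multiple of $\mathbf 1$, we may assume that every entry of $\mathbf N$ is at least 2.

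**Lemma 5 (Realization).** *Let $\mathbf a_1,\dots,\mathbf a_m$ be rational, and define $\mathbf{Mv}=\sum_c\langle\mathbf a_c,\mathbf v\rangle\mathbf a_c$. For every $F$-positive $\boldsymbol\eta^0$ there is a system on the grid with initial congestion prices $\boldsymbol\eta^0$. These systems differ only in $\boldsymbol\beta$ and $\boldsymbol\mu$, and for a common $r_0>0$ they have the following properties.*

*(a) If $\mathbf M\succeq\mathbf I/\phi$, then flexibility is at most $\phi$.*

*(b) For an expansion of size at most $r_0$, let $\Delta\mathbf p\in V$ be the injection whose flows on $F$ equal the rating increments. There are $\mathbf s\in V$ and $\boldsymbol\kappa\ge\mathbf 0$ such that*
$$(\mathbf I+\mathbf M)\mathbf s=\mathbf M\Delta\mathbf p+\sum_c\kappa_c\mathbf a_c. \tag{10}$$
*They are continuous functions of the slopes and the ratings in $F$, independent of $\boldsymbol\eta^0$, and $\boldsymbol\kappa=\mathbf 0$ exactly when no slope changes. If $\mathbf h(\boldsymbol\eta^0)-\mathbf s\in\mathcal C$, the expanded system has $W=\frac12\|\mathbf h(\boldsymbol\eta^0)-\mathbf s\|^2$.*

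*Proof.* Let $(\mathbf N_c,A_c)$ represent $\mathbf a_c$. Take $\rho=1$ and no fixed loads.

*Step 1: the network.* Create an origin and hubs $z_0,\dots,z_m$, with destination $z_m$. For each bus $i$, build a separate directed *chain* from the origin to $z_0$.

Chain $i$ contains $N_{ci}-1$ *bottlenecks* of each type $c$, in the order $c=m,m-1,\dots,1$. Bottlenecks are node-disjoint links with costs $\alpha_jy_j$. Consecutive bottlenecks are joined by a *connector* of constant cost, equal to 1 if their types agree and to $L$ otherwise. After the last bottleneck comes a charger on bus $i$, followed by a link to $z_0$ of constant cost $\beta_i$.

For every bottleneck of type $c$, add a link from $z_{c-1}$ to its tail and a link from its head to $z_c$. All unspecified costs are zero.

A *standard route* follows a chain $i$ to $z_0$. It then moves from $z_{c-1}$ to $z_c$, for $c=1,\dots,m$, over one type-$c$ bottleneck outside chain $i$. Every distribution over standard routes satisfies
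$$\mathbf 1^\top\mathbf d=1,\qquad\sum_{j\text{ of type }c}y_j=\mathbf N_c^\top\mathbf d\quad\text{for all }c. \tag{11}$$

Let $(\mathbf d^0,\mathbf y^0)$ come from the uniform distribution over standard routes. Put $\tau_c^0=\mathbf N_c^\top\mathbf d^0/A_c$, and set $\alpha_j^0=\tau_c^0/y_j^0$ for $j$ of type $c$. Then $\sum_{j\text{ of type }c}1/\alpha_j^0=A_c$. Choose $L$ larger than the sum of all initial slopes and all unit connector costs.

*Step 2: other routes are too expensive.* Fix any route distribution, any prices, and any $\boldsymbol\alpha\le\boldsymbol\alpha^0$. A route contains exactly one charger, since it visits $z_0$ only once.

Before charging, the route descends from type $m$ to type 1, paying $L$ for each descent. If it leaves its chain, it passes a hub and moves up one type. It then pays $L$ at least $m$ times, and costs more than any standard route with the same charger.

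Otherwise it follows one chain, and avoids that chain after $z_0$. From $z_0$ onward it must cross a bottleneck of every type. If it is not standard, it also uses a connector after $z_0$. Keeping just one of these bottlenecks of each type gives a strictly cheaper standard route.

Thus every UE uses only standard routes. For two UEs with load difference $\Delta\mathbf d$, equation (11) and the Cauchy–Schwarz inequality give
$$\sum_j\alpha_j^0(\Delta y_j)^2\ge\sum_c\frac{(\mathbf N_c^\top\Delta\mathbf d)^2}{A_c}=\langle\Delta\mathbf d,\mathbf M\Delta\mathbf d\rangle.$$
Together with (4), this proves (a).

*Step 3: nearby flows are realizable.* For each type $c$, form the bipartite graph joining chain $i$ to the type-$c$ bottlenecks outside it. This graph is connected because $n\ge3$, and the initial distribution gives every edge positive mass. Any small change of its two marginals that preserves their totals can therefore be realized. Choose the bottlenecks of different types independently, conditional on the chain. This realizes, by standard routes, all loads and bottleneck flows near $(\mathbf d^0,\mathbf y^0)$ that satisfy (11).

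*Step 4: the initial GUE.* Choose $\mathbf p^0\in V$ with positive flows on $F$, and use these flows as the ratings. Give all other lines positive slack. Put
$$\mathbf g^0=\mathbf p^0+\mathbf d^0,\qquad\boldsymbol\lambda^0=\gamma\mathbf 1-\mathbf H^\top\boldsymbol\eta^0,\qquad\boldsymbol\mu=\boldsymbol\lambda^0-\mathbf{Qg}^0,$$
with any $\gamma$. When all type-$c$ bottlenecks cost $\tau_c$, a standard route through chain $i$ costs $\lambda_i+\sum_cN_{ci}\tau_c+\beta_i$ plus that chain's connector costs. Choose $\beta_i\ge0$ so that these totals are equal initially. This gives a GUE.

*Step 5: expansions.* After a small expansion, let $A_c'=\sum_{j\text{ of type }c}1/\alpha_j\ge A_c$. Consider the candidate
$$\mathbf g=\mathbf g^0+\mathbf s,\qquad\mathbf d=\mathbf d^0+\mathbf s-\Delta\mathbf p,\qquad\tau_c=\frac{\mathbf N_c^\top\mathbf d}{A_c'},\qquad y_j=\frac{\tau_c}{\alpha_j}.$$
It satisfies (11). All standard routes have equal cost exactly when
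$$\mathbf s+\sum_c(\tau_c-\tau_c^0)\sqrt{A_c}\,\mathbf a_c=\mathbf 0.$$
This is a linear equation in $\mathbf s$ with positive definite operator $\mathbf I+\sum_c(A_c/A_c')\langle\mathbf a_c,\cdot\rangle\mathbf a_c$. Its solution is continuous, independent of $\boldsymbol\eta^0$, and zero at the initial capacities. Rearranging gives (10), with
$$\kappa_c=\sqrt{A_c}\,\big(1/A_c-1/A_c'\big)\,\mathbf N_c^\top\mathbf d.$$

For small $r_0$, we have $\mathbf d>\mathbf 0$, so $\boldsymbol\kappa$ has the stated properties. Step 3 realizes the flows, and lines outside $F$ remain slack. If $\mathbf h(\boldsymbol\eta^0)-\mathbf s=\mathbf h(\boldsymbol\eta)$ with $\boldsymbol\eta\ge\mathbf 0$ supported on $F$, then (1) holds. The candidate is then a GUE, and (2) gives the formula for $W$. ∎

**Proof of the lower bound in Theorem 2.** For $n=2$ the bound is $D\ge1$, so let $n\ge3$. By Definition 2, there are a spanning tree $F$ and vectors $\boldsymbol\eta,\boldsymbol\xi$ with disjoint supports in $F$ such that
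$$\|\mathbf h(\boldsymbol\eta)\|/\|\mathbf h(\boldsymbol\eta+\boldsymbol\xi)\|=1/\sin\vartheta.$$
Orient $F$ so that both vectors are nonnegative. With an arbitrarily small change in this ratio, make both $F$-positive and make $\mathbf a_1=\mathbf h(\boldsymbol\xi)$ rational.

Apply Lemma 5 with $m=1$. Equation (10) gives
$$\mathbf s=\varsigma\,\mathbf a_1,\qquad\varsigma=\frac{\boldsymbol\xi^\top\mathbf H\Delta\mathbf p+\kappa_1}{1+\|\mathbf a_1\|^2}.$$
The scalar $\varsigma$ is positive for every expansion of positive size. By compactness, it has a minimum $\varsigma_0>0$ over expansions of size $r_0$.

Now choose $\boldsymbol\eta^0=\varsigma_0(\boldsymbol\eta+\boldsymbol\xi)$. While the size is at most $r_0$ and $\varsigma\le\varsigma_0$, Lemma 5 gives
$$W=\tfrac12\big\|\mathbf h\big(\varsigma_0\boldsymbol\eta+(\varsigma_0-\varsigma)\boldsymbol\xi\big)\big\|^2>0.$$
A schedule cannot end in this region, and cannot leave it without reaching $\varsigma=\varsigma_0$. At that point $W/W(0)=\|\mathbf h(\boldsymbol\eta)\|^2/\|\mathbf h(\boldsymbol\eta+\boldsymbol\xi)\|^2$, which is arbitrarily close to $1/\sin^2\vartheta$. ∎

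**Proof of Theorem 1(b).** Since $\vartheta<\psi<\pi/2$, we have $n\ge3$. Orient a tree attaining the grid angle so that some $\mathbf v,\mathbf w\in\mathcal C$ satisfy $\angle(\mathbf v,-\mathbf w)=\vartheta$. Perturb both into the interior of $\mathcal C$, keeping $\chi=\angle(\mathbf v,-\mathbf w)$ in $(0,\psi)$.

Choose an orthonormal basis of their plane in which $-\mathbf w$ points along $(1,0)$ and $\mathbf v$ along $(\cos\chi,\sin\chi)$. Consider the self-adjoint operator that acts on this plane by
$$\begin{pmatrix}\cos\chi&\sin\chi\\ \sin\chi&(1+\sin^2\chi)/\cos\chi\end{pmatrix}$$
and is the identity on its orthogonal complement. Its extreme eigenvalues are $(1\pm\sin\chi)/\cos\chi$. Their ratio is less than $(1+\sin\psi)/(1-\sin\psi)=1+\phi$. Some positive multiple $\mathbf K$ therefore has spectrum in $(1,1+\phi)$, and $-\mathbf{Kw}$ is a positive multiple of $\mathbf v$.

Put $\mathbf M=(\mathbf K-\mathbf I)^{-1}$ and $\mathbf u=-\mathbf M^{-1}\mathbf w$. Choose an orthonormal basis $\mathbf b_1,\dots,\mathbf b_{n-1}$ of $V$ with $\langle\mathbf b_c,\mathbf M^{1/2}\mathbf u\rangle<0$ for all $c$. The vectors $\mathbf a_c=\mathbf M^{1/2}\mathbf b_c$ generate $\mathbf M$ as in Lemma 5, and
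$$\mathbf M\succ\mathbf I/\phi,\qquad-\mathbf{Mu}\in\operatorname{int}\mathcal C,\qquad(\mathbf I+\mathbf M)\mathbf u\in\operatorname{int}\mathcal C,\qquad\langle\mathbf a_c,\mathbf u\rangle<0.$$
For fixed $\mathbf u$ these conditions are open in the $\mathbf a_c$, so we may take the $\mathbf a_c$ rational.

Define $F$-positive vectors by $\mathbf h(\boldsymbol\eta^0)=(\mathbf I+\mathbf M)\mathbf u$ and $\mathbf h(\boldsymbol\xi)=-\mathbf{Mu}$. Lemma 5 supplies a system with flexibility at most $\phi$. For every small expansion of positive size, (10) gives
$$\langle\mathbf h(\boldsymbol\eta^0),\mathbf s\rangle=-\boldsymbol\xi^\top\mathbf H\Delta\mathbf p+\sum_c\kappa_c\langle\mathbf a_c,\mathbf u\rangle<0.$$
Also, $\mathbf h(\boldsymbol\eta^0)-\mathbf s$ remains in $\mathcal C$ for small expansions. Hence $W>W(0)$ for all sizes in some interval $(0,r_1]$. Every schedule must reach size $r_1$. By compactness, the minimum of $W$ at that size exceeds $W(0)$, so $D>1$. ∎

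### C. Proof of Theorem 3

*Upper bound.* Let $\boldsymbol\eta'$ be the congestion prices after a line expansion. Put $\mathbf v=\mathbf h(\boldsymbol\eta')$ and $\mathbf s=\mathbf g'-\mathbf g^0$, so that $2W(0)=\|\mathbf v+\mathbf s\|^2$. We may assume that $\mathbf v,\mathbf s\ne\mathbf 0$. By (1),
$$\langle\mathbf v,\mathbf p'-\mathbf p^0\rangle\ge\sum_\ell|\eta_\ell'|(\bar f_\ell'-\bar f_\ell^0)\ge0.$$
Lemma 3 gives $\angle(\mathbf v,\mathbf s)\le\pi/2+\psi$. Therefore
$$2W(0)\ge\|\mathbf v\|^2-2\|\mathbf v\|\|\mathbf s\|\sin\psi+\|\mathbf s\|^2\ge\|\mathbf v\|^2\cos^2\psi.$$
Applying this along any line-only schedule also bounds $D$.

*Lower bound.* Use the triangle of Section III with $\sigma>1/\phi$. Put $q=1+\phi$, and set
$$Q_2=q,\qquad\rho=q+1,\qquad\bar f_{12}^0=\bar f_{31}^0=\frac1{1+2\sigma}.$$
Route 1 charges at bus 1 and has constant travel cost $\rho q(q+1)/\phi$. Route 2 charges at bus 2 and has travel cost $\alpha_2x_2$, with $\alpha_2^0=\rho^2q/\phi$. By (4), flexibility is at most $\phi$.

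The initial GUE has $g_2=g_3=1$, $d_2=2$, and $\boldsymbol\lambda=(0,q,1)$. Both congestion prices are positive, and $W(0)=(q+1)/2$.

Consider any schedule and the GUE given by Lemma 4. There $g_2>0$, and we claim that
$$d_2+\phi g_2\ge q+1.$$
If route 1 is used, this follows from the UE condition and $\alpha_2\le\alpha_2^0$. Otherwise it follows from $d_2=\rho$.

Lemma 4 also gives $d_2=g_2-p_2\le(1+q)g_2$ and $g_3=qg_2/r$. Hence $g_2\ge(q+1)/(2q)$, and
$$\frac W{W(0)}=\frac{qg_2^2+g_3^2}{q+1}\ge\frac{qg_2^2}{r^2}\ge\frac{(q+1)^2}{4qr^2}.$$
As $\sigma\to\infty$, we have $r\to1$, and the right side tends to $1/\cos^2\psi$. ∎

### D. Proof of Theorem 4

*(a)* The case $n=2$ holds by definition. Suppose that $n\ge3$ and $\vartheta=\pi/2$. Any two lines lie in a common spanning tree, so the nonzero vectors $\mathbf h_\ell$ are pairwise orthogonal. There are then only $n-1$ lines, and the grid is a tree.

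On a tree, the basis dual to $(\mathbf h_\ell)$ consists of the unit transfers $\mathbf e_i-\mathbf e_j$ across the lines. This basis would also be orthogonal. But transfers across two lines that meet at bus $i$ have inner product $\pm Q_i\ne0$.

*(b)* We may take $n\ge3$ and $\mathbf Q=\mathbf I$. Fix a split of the lines into $S$ and its complement, with angle $\vartheta_S$. Let $\mathbf R$ fix $\mathbf h_\ell$ for $\ell\in S$ and negate the other basis vectors. For $\mathbf u,\mathbf u'$ in the two subspaces, not both zero,
$$\frac{\|\mathbf u-\mathbf u'\|^2}{\|\mathbf u+\mathbf u'\|^2}\le\frac{1+\cos\vartheta_S}{1-\cos\vartheta_S},$$
with equality for unit vectors at angle $\pi-\vartheta_S$. Thus $\|\mathbf R^*\|=\|\mathbf R\|=\cot(\vartheta_S/2)$.

The adjoint $\mathbf R^*$ acts on injections by reversing the flows outside $S$. Given $\mathbf p\in V$, number the buses so that all its flows run from lower to higher indices. The flow into bus $i$ is at most $\sum_{j<i}p_j$. The flow out of it is at most $\sum_{j\le i}p_j=-\sum_{j>i}p_j$. Consequently,
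$$|(\mathbf R^*\mathbf p)_i|\le\sum_j\operatorname{sgn}(i-j)\,p_j.$$
The skew-symmetric matrix $(\operatorname{sgn}(i-j))$ has eigenvectors $(\zeta^j)_j$ for $\zeta^n=-1$, with eigenvalues $(\zeta+1)/(\zeta-1)$. Its norm is therefore $\cot(\pi/2n)$, which proves $\vartheta_S\ge\pi/n$.

On a path, send flow $\sin(\ell\pi/n)$ along line $\ell$, and let $S$ consist of the even lines. With $\omega_i=(2i-1)\pi/2n$,
$$p_i=2\sin\frac\pi{2n}\cos\omega_i,\qquad|(\mathbf R^*\mathbf p)_i|=2\cos\frac\pi{2n}\sin\omega_i.$$
Since $\sum_i\cos^2\omega_i=\sum_i\sin^2\omega_i=n/2$, equality holds.

*(c)* Let $\ell,\ell'$ be the two lines of a cycle at a bus $i$, oriented away from $i$. Give the other lines of the cycle susceptance $\sigma$, and all remaining lines susceptance 1.

DC flows are acyclic, so each is at most $\|\mathbf p\|_1$ in absolute value. Kirchhoff's voltage law then gives $|(\mathbf{Hp})_\ell-(\mathbf{Hp})_{\ell'}|\le n\|\mathbf p\|_1/\sigma$. Hence $\mathbf h_\ell-\mathbf h_{\ell'}\to\mathbf 0$ as $\sigma\to\infty$.

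A unit transfer from $i$ to the other end of $\ell$ puts flow at least $1/n$ on $\ell$, because that end has the lowest voltage angle and all lines at $i$ have equal susceptance. Thus $\|\mathbf h_\ell\|$ stays bounded away from zero, and $\vartheta\le\angle(\mathbf h_\ell,\mathbf h_{\ell'})\to0$. ∎
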